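# The Sample Threshold of Imbalanced Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A noiseless mixture of $K$ linear regressions in $\mathbb R^d$, with proportions $p_1\ge\dots\ge p_K$, requires about $d/p_K$ samples even when the labels are known. Zilber and Nadler observed that on imbalanced mixtures a fast sequential method comes close to this information limit. We determine how much imbalance this takes, and what recovery costs otherwise.

For Gaussian covariates, random regression vectors and distinct proportions, recovery has a sharp threshold $n=\delta^*(p)\,d$ as $d\to\infty$. Above it, a nearly linear-time algorithm succeeds. Below it, every algorithm that makes $o(d)$ matrix-vector products with the design matrix fails. Our main result is that, up to universal constants,
$$\delta^*(p)\asymp M=\max_k\frac{p_k+\dots+p_K}{p_k^2},$$
and that $\delta^*(p)=(\frac12+o(1))M$ when $Mp_K$ is large. The threshold is exactly the information limit if, for every $j\ge2$, the $j$-th smallest proportion is at least $\frac43j$ times the smallest. This linear growth is also necessary, up to the constant. The upper bounds extend, with larger constants, to correlated regression vectors.

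*keywords: mixture of linear regressions, imbalanced mixtures, statistical-computational gap, state evolution*

## 1 Introduction

In mixed linear regression (MLR), each response is produced by one of $K$ unknown linear models, and the label that says which one is hidden. An oracle that knows the labels needs $d$ samples from the rarest model, hence about $d/p_K$ in total. Without noise, exhaustive search needs essentially no more. The question is how many samples a fast algorithm needs.

Zilber and Nadler [ZN23] found that the answer seems to depend on the shape of the proportion vector. Their method, Mix-IRLS, extracts one component at a time by robust regression. In simulations with strongly imbalanced mixtures it nearly matched the oracle, while on balanced mixtures it lost its advantage in sample size. Their theorem treats two components and infinitely many samples, so it does not explain this finding. General guarantees for MLR do not explain it either, since they see the proportions only through $K$ and $p_K$.

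In this paper we find the dependence on the whole vector $p$. Suppose that the $k-1$ largest components have been removed, and let $P_k=p_k+\dots+p_K$. About $nP_k$ samples remain, and the next component makes up a fraction $a=p_k/P_k$ of them. We show that extracting it takes order $d/a^2$ remaining samples, and that estimating the components jointly does not lower this cost. Thus $n/d$ must be of order $\max_kP_k/p_k^2$. When this is far above the information limit, we also obtain the leading constant, which is $1/2$.

Let $p_{(j)}$ be the $j$-th smallest proportion. The formula implies that the ratio between the sample size of a fast algorithm and that of the oracle is
$$\asymp\ \max_j\ \frac{j\,p_{(1)}}{p_{(j)}}.$$
So the useful kind of imbalance is imbalance among the *rare* components. For proportions in the ratio $1:2:\dots:K$ the ratio is exactly $1$, although no component dominates. For a power law it is of order $K$, as for a nearly balanced mixture, even if one component holds most of the data.

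**Notation.** We write $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, and $\Pi_U,\Pi_U^\perp$ for the projections onto a subspace $U$ and its orthogonal complement. The density of $\mathcal N(0,v)$ is $\phi_v$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $d\to\infty$. In Section 4 and Appendix A, $C$ denotes a universal constant that may change between occurrences. Elsewhere, constants may depend on all the fixed parameters.

## 2 Problem Setup

We observe $n$ independent samples
$$y_i=x_i^\top\beta_{c_i},\qquad x_i\sim\mathcal N(0,I_d),\qquad \mathbb P[c_i=k]=p_k,$$
where the hidden label $c_i$ is independent of $x_i$. The number $K$ and the proportions $p_1\ge\dots\ge p_K>0$ are fixed, and $n/d\to\delta\in(0,\infty)$. Let $X\in\mathbb R^{n\times d}$ be the design matrix and let $B=(\beta_1,\dots,\beta_K)$. We consider two models for $B$.

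* In the **random model**, the $\beta_k$ are independent $\mathcal N(0,I_d/d)$ vectors, and we set $\Sigma=I_K$. Up to scale, this is how they are drawn in [ZN23].
* In the **general model**, $B$ is deterministic and $B^\top B\to\Sigma\succ0$.

We call $p$ *generic* if
$$\sum_{l\in S}p_l(\Sigma_{lj}-\Sigma_{lk})\ne0\quad\text{for all }S\subseteq[K]\text{ and all distinct }j,k\in S.\tag{1}$$
This excludes finitely many hyperplanes. For $\Sigma=I$ it says that the proportions are distinct.

Our lower bounds concern algorithms that know $y$ and access $X$ through *products* $v\mapsto Xv$ and $u\mapsto X^\top u$. The products are exact and may be chosen adaptively and at random. All other computation is free. This model contains gradient descent, power iterations and message passing. It also contains EM, alternating minimization and IRLS when their least squares problems are solved iteratively. Note that $d$ products reveal all of $X$.

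## 3 The Method and Its Thresholds

The progress of our algorithm is described by an experiment with a single sample. Fix a nonempty set $S\subseteq[K]$ of components not yet recovered. Let $P_S=\sum_{k\in S}p_k$, and let $\Sigma_S$ be the corresponding principal submatrix of $\Sigma$. For a matrix $\Lambda\succeq0$ indexed by $S$, put
$$V=(\Sigma_S^{-1}+\Lambda)^{-1},\qquad Q=\Sigma_S-V.$$
Draw $\omega\sim\mathcal N(0,Q)$ and then $z\sim\mathcal N(\omega,V)$. Independently draw $c\in S$ with probabilities $p_k/P_S$, and set $y=z_c$. Here $z_k$ stands for $x^\top\beta_k$, and $\omega_k$ for its current estimate. Define
$$g=\mathbb E[V^{-1}(z-\omega)\mid y,\omega],\qquad F_S(\Lambda)=P_S\,\mathbb E[gg^\top].$$
The coordinates of $g$ are reweighted residuals:
$$g_k=\pi_k\,\frac{y-\omega_k}{V_{kk}},\qquad \pi_k=\frac{p_k\phi_{V_{kk}}(y-\omega_k)}{\sum_{l\in S}p_l\phi_{V_{ll}}(y-\omega_l)}.\tag{2}$$
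The recursion $\Lambda\mapsto\delta F_S(\Lambda)$ is the state evolution of Bayes approximate message passing [JM13, AMB+18, TV23]. Set
$$\delta_S=\sup\{\delta:\ \delta F_S(\Lambda)\prec\Lambda\text{ for some }\Lambda\succ0\},\qquad \delta_k^*=\max_{S\ni k}\delta_S,\qquad \delta^*=\max_k\delta_k^*.$$
For a single component, $F_{\{k\}}(\Lambda)=p_k(\Sigma_{kk}^{-1}+\Lambda)$, so $\delta_{\{k\}}=1/p_k$.

The algorithm has the sequential structure of [BHK09, ZN23]. Its first two steps and the small constant $r$ are specified in Appendix B.

> **Algorithm 1.** Start with $S=[K]$ and all samples active. While $S\ne\emptyset$ and $\delta>\delta_S$:
>
> 1. *Coarse phase.* Run a bounded number of message passing steps on the active samples. This gives an estimate $\theta$ within distance $r$ of some $\beta_k$ with $k\in S$.
> 2. *Refinement.* Take the active samples with residual at most $\sqrt r$. Starting from $\theta$, run $O(\log d)$ subgradient steps on the sum of their absolute residuals.
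> 3. *Removal.* Output the result. Give label $k$ to the active samples with residual at most $d^{-2}$, deactivate them, and remove $k$ from $S$.

**Theorem 3.1.**

(i) *In either model, let $p$ be generic and $\delta>\delta_k^*$. Then w.h.p. Algorithm 1 identifies exactly the samples of component $k$ and finds $\beta_k$ to within $d^{-3}$. It uses $O(\log d)$ products and $O(nd\log d)$ time.*

(ii) *In the random model, let $p$ be arbitrary and $\delta<\delta_k^*$. There is $\varepsilon>0$ such that, for every algorithm that makes $o(d)$ products and outputs $K$ vectors, w.h.p. all the outputs are at distance at least $\varepsilon$ from $\beta_k$.*

The proof appears in Appendix B. In case (i), one further linear solve gives $\beta_k$ exactly.

**Remark 3.2 (Unknown $K$).** Algorithm 1 uses $K$, $p$ and $\Sigma$. If we only ask for polynomial time, a single algorithm that knows none of them reaches the same thresholds. See Appendix C.

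## 4 Recovery Guarantees in Terms of the Proportions

The thresholds are defined by nonlinear matrix inequalities, one for each subset of the components. Our main theorem evaluates them, with constants that do not depend on $K$. Let
$$M_k=\max_{j\le k}\frac{P_j}{p_j^2},\qquad M=M_K,\qquad G=Mp_K\ge1.$$

**Theorem 4.1.** *In the random model, the following hold for all $K$ and $p$.*

(a) *For every component $k$,*
$$M_k/C\le\delta_k^*\le2M_k.$$

(b) *For the whole mixture,*
$$\left(\tfrac12-CG^{-1/8}\right)M\ \le\ \delta^*\ \le\ \left(\tfrac12+CG^{-1}\right)M.$$

(c) *The threshold equals the information limit, $\delta^*=1/p_K$, whenever*
$$4p_KP_k\le3p_k^2\quad\text{for all }k<K.\tag{3}$$

**Corollary 4.2.** *In the random model, $\delta^*\asymp\max_j j/p_{(j)}$, with universal constants. The equality $\delta^*=1/p_K$ holds if $p_{(j)}\ge\frac43jp_{(1)}$ for all $j\ge2$, and only if $p_{(j)}\ge jp_{(1)}/C$ for all $j$.*

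No arrangement of linearly independent regression vectors is harder by more than a constant factor, however ill-conditioned it is.

**Theorem 4.3.** *For every $\Sigma\succ0$ and $K\ge2$, we have $\delta_k^*\le5M_k$ and $\delta^*\le\max\{1/p_K,\,5M_{K-1}\}$. In particular, $\delta^*=1/p_K$ if $p_{(j)}\ge5jp_{(1)}$ for all $j\ge2$.*

For long-tailed mixtures, the computational constraint changes the exponent in the number of recoverable components.

**Corollary 4.4.** *In the random model, let $p_k\propto k^{-s}$ with $s>1$ fixed. As $k\to\infty$ and $K/k\to\infty$,*
$$\delta_k^*=(1+o(1))\,\frac{\zeta(s)}{2(s-1)}\,k^{s+1},$$
*where $\zeta$ is the Riemann zeta function.*

Thus the oracle recovers order $\delta^{1/s}$ components, whereas $o(d)$ products allow only order $\delta^{1/(s+1)}$. All these statements are proved in Appendix A.

**Remark 4.5 (The simulations of [ZN23]).** That paper uses four imbalanced proportion vectors:
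$$(0.7,0.2,0.1),\quad(0.67,0.2,0.1,0.03),\quad(0.63,0.2,0.1,0.05,0.02),\quad(0.4,0.3,0.15,0.1,0.05).$$
All four satisfy (3). On the last one, Mix-IRLS fell short of the oracle. In the noiseless limit, this shortfall is therefore not inherent to the problem. Proportions in the ratio $1:2:\dots:K$ also satisfy (3), for every $K$.

**Remark 4.6 (Matching the oracle exactly).** If the inequalities (3) are strict, the proof gives $\delta_S<1/p_K$ whenever $|S|\ge2$. For distinct proportions and $\delta\ge1/p_K$, Algorithm 1 then removes at least $K-1$ components, so w.h.p. it determines every label. Least squares on each class returns the oracle's own estimate. This holds even in the critical window $n=d/p_K+O(\sqrt d)$.

**Comparison to prior work.** Li and Liang [LL18] recover the components sequentially, with a sample size nearly linear in $d$. The dependence on $K$ was improved in [CLS20, DK20], and Cao, Qi and Wang [CQW26] obtain exact recovery in time $\mathrm{poly}(d,K,1/p_K)$. These results allow $K$ to grow, which ours do not. They do not locate the sample threshold or its dependence on $p$.

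Tan and Venkataramanan [TV23] derived the state evolution for MLR and studied it numerically. The constant $1/2$ also appears in the weak recovery threshold of spectral methods for two components [ZMV22]. Theorem 4.1(b) shows that it governs exact recovery, against all algorithms with $o(d)$ products. For a single regression with a fraction $a$ of clean responses, the gap between $d/a$ and $d/a^2$ samples was studied in [DGK+25], where a statistical query lower bound $\tilde\Omega(\sqrt d/a^2)$ is proved.

Theorem 3.1 is an instance of a familiar principle, that state evolution marks the limit of fast algorithms. For single-index models and a bounded number of first-order iterations, this was proved in [CMW20, MW24]. We prove the version that we need using Gaussian conditioning [Bol14, BM11], the orthogonalization of [MW24], and a noise budget like the one in adaptive composition of Gaussian mechanisms [ST22]. Lower bounds on the number of products for linear algebra problems appear in [SER18, BHSW20]. The stability argument behind Theorem 4.3 is related to the analysis of fixed points in [TDD+25]. Our main contribution is the evaluation of the thresholds in Theorems 4.1 and 4.3.

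## 5 Summary and Discussion

The cost of fast recovery in MLR is set by the worst ratio $P_k/p_k^2$ along the sequence of removals. Up to a constant in the condition, the hidden labels cost nothing exactly when the rare proportions grow at least linearly in their rank.

The results have several limitations. The design is Gaussian, the responses are noiseless, and $K$ is fixed as $d$ grows. The algorithmic guarantee excludes exactly tied proportions, although the lower bound includes them. The lower bound does not cover algorithms that read all of $X$, such as lattice reduction, and we do not claim hardness for all polynomial-time algorithms. Finally, Algorithm 1 is not Mix-IRLS, whose own threshold we do not determine.

## Appendix A: Proofs for Section 4

For a set $S$, let $p_S=\max_{j\in S}p_j$ and $\nu_S=\sum_{j\in S}p_j^2/p_S^2$. We use three auxiliary lemmas, proved in the subsections below.

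**Lemma A.1.** *If $\Sigma=I$, then*
$$\delta_S\le\max\Big\{\frac{4P_S}{3p_S^2},\frac2{p_S}\Big\}\qquad\text{and}\qquad\delta_S\le\frac{P_S}{2p_S^2}+\frac C{p_S}.$$

**Lemma A.2.** *If $\Sigma=I$, then*
$$\delta_S\ge\max\Big\{\frac1C,\ \frac12-C\nu_S^{-1/8}\Big\}\,\frac{P_S}{p_S^2}.$$

**Lemma A.3.** *For every $\Sigma\succ0$, we have $\delta_S\le5P_S/p_S^2$.*

The bounds in the first two lemmas meet when $\nu_S$ is large. The key observation is that if $G$ is large, then so is $\nu_S$ at the hardest stage of the removal sequence.

*Proof of Theorem 4.1.* If $j=\min S$, then $p_S=p_j$ and $P_S\le P_j$, with equality for $S=\{j,\dots,K\}$. Lemmas A.1 and A.2 therefore give (a) and the upper bound in (b).

For the lower bound in (b), let $k$ attain $M=P_k/p_k^2$ and take $S=\{k,\dots,K\}$. By maximality, $p_j\ge p_k\sqrt{P_j/P_k}$ for all $j$. Hence
$$\sum_{j\ge k}p_j^2\ge\frac{p_k}{\sqrt{P_k}}\sum_{j\ge k}p_j\sqrt{P_j}\ge\frac{p_k}{\sqrt{P_k}}\int_0^{P_k}\!\sqrt x\,dx=\tfrac23p_kP_k.$$
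Thus $\nu_S\ge\frac23Mp_k\ge\frac23G$, and Lemma A.2 applies.

For (c), condition (3) and $P_k\ge p_k+p_K$ imply $p_k\ge2p_K$ for $k<K$. Lemma A.1 then gives $\delta_S\le1/p_K$ whenever $|S|\ge2$. Finally, $\max_k\delta_{\{k\}}=1/p_K$. ∎

*Proof of Corollary 4.2.* Let $k=K+1-j$, so that $p_k=p_{(j)}$. Since $P_k\le jp_k$, we have $M\le\max_jj/p_{(j)}$, and the stated sufficient condition implies (3). Conversely, with $P_{K+1}=0$,
$$\sqrt{P_l}-\sqrt{P_{l+1}}\ge\frac{p_l}{2\sqrt{P_l}}\ge\frac1{2\sqrt M}.$$
Summing over $l\ge k$ gives $\sqrt{P_k}\ge j/(2\sqrt M)$, so $p_{(j)}\ge\sqrt{P_k/M}\ge j/(2M)$. Now apply Theorem 4.1(a). ∎

*Proof of Theorem 4.3.* Apply Lemma A.3 with $P_S\le P_{\min S}$. Use $\min S<K$ when $|S|\ge2$, and $\delta_{\{k\}}=1/p_k$ otherwise. The last claim follows from $P_{K+1-j}\le jp_{(j)}$. ∎

*Proof of Corollary 4.4.* Comparing sums with integrals shows that $P_k/p_k^2$ and $M_k$ are both $(1+o(1))\zeta(s)k^{s+1}/(s-1)$, while $1/p_k=O(k^s)$. Lemma A.1 gives the upper bound. For $S=\{k,\dots,K\}$ we have $\nu_S\ge4^{-s}k$, so Lemma A.2 gives the lower bound. ∎

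### A.1 Basic properties of $F_S$

When working with one set $S$, we relabel it as $[K]$ and normalize the proportions to $a_k=p_k/P_S$. We write $\mathbf a=(a_k)$, $a=a_1=\max_ka_k$, and $F=\mathbb E[gg^\top]$. The normalized threshold is $\bar\delta=P_S\delta_S$. We need the following facts.

**(F1)** $F$ is continuous in $(\Lambda,\Sigma)$, and $F_{kk}\le a_k/V_{kk}$. Both follow from (2), by dominated convergence and by $\pi_k^2\le\pi_k$.

**(F2)** Let $f(y,\omega)$ be smooth, with derivatives of polynomial growth. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E[g_kf]=a_k\,\mathbb E[\partial_yf(z_k,\omega)],\qquad F\succeq\frac{\mathbb E[gf]\,\mathbb E[gf]^\top}{\mathbb E f^2}.$$

**(F3)** $F$ is monotone in $\Lambda$. To see this, realize $\omega$ as the posterior mean of $z\sim\mathcal N(0,\Sigma)$ given $\Lambda z+\xi$, where $\xi\sim\mathcal N(0,\Lambda)$. Then $V^{-1}(z-\omega)=\Sigma^{-1}z-\xi$. For $\Lambda'\succeq\Lambda$, also observe $(\Lambda'-\Lambda)z+\xi'$ with independent $\xi'\sim\mathcal N(0,\Lambda'-\Lambda)$, and let $\omega'$ be the new posterior mean. Since $\omega'$ is sufficient for $z$, we have $g'=\mathbb E[\Sigma^{-1}z-\xi-\xi'\mid y,\omega,\omega']$. Thus $\mathbb E[g'\mid y,\omega]=g$, and
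$$F(\Lambda')-F(\Lambda)=\mathbb E[(g'-g)(g'-g)^\top].$$

### A.2 Proof of Lemma A.1

Suppose $\delta F(\Lambda)\prec\Lambda$. Let $\lambda>0$ be the largest number with $\Lambda\succeq\lambda e_1e_1^\top$, and write $\lambda=\rho^2/(1-\rho^2)$ with $\rho\in(0,1)$. In the experiment with parameter $\lambda e_1e_1^\top$, the variable $\zeta=\omega_1/\rho$ is standard normal. It has correlation $\rho$ with $z_1$ and is independent of the other $z_k$.

Let $\mathbb E_\rho$ denote expectation over a standard normal pair $(y,\zeta)$ with correlation $\rho$. Take $f(y,\zeta)$ with $\mathbb E_0\partial_yf=0$ and $D_f=\mathbb E_\rho\partial_yf\neq0$. By (F2) and (F3),
$$\Lambda\succeq\delta F(\lambda e_1e_1^\top)\succeq\frac{\delta a^2D_f^2}{(1-a)\mathbb E_0f^2+a\,\mathbb E_\rho f^2}\,e_1e_1^\top.$$
The maximality of $\lambda$ yields
$$\delta a^2\le(1-a)\kappa_0+a\kappa_1,\qquad\kappa_0=\frac{\lambda\,\mathbb E_0f^2}{D_f^2},\qquad\kappa_1=\frac{\lambda\,\mathbb E_\rho f^2}{D_f^2}.\tag{4}$$
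It remains to choose $f$ for each $\rho$.

*First bound.* Let $w=(y-\zeta)/\sqrt2$, which has variance $1$ under $\mathbb E_0$ and $1-\rho$ under $\mathbb E_\rho$. Take
$$f=(1-\rho)^{-3/2}\,w\,e^{-\rho w^2/(2(1-\rho))}-w.$$
For $w\sim\mathcal N(0,s)$ we have $\mathbb E[w^2e^{-\gamma w^2/2}]=s(1+\gamma s)^{-3/2}$. Put $v=1-\rho^2$, $J=v^{-3/2}-1$ and $x=\rho^2/(1+\rho)^2$. This formula and integration by parts give $\mathbb E_0\partial_yf=0$ and
$$D_f=\frac J{\sqrt2},\qquad\mathbb E_0f^2=J,\qquad\mathbb E_\rho f^2=(1-\rho)\Big[J^2+\frac{(1-x)^{-3/2}-1}{v^3}\Big].$$
From $v+v^2\ge2v^{3/2}$ we get $1-v^{3/2}\ge\rho^2(3-\rho^2)/2$. Also, $(1-x)^{-3/2}-1\le\frac32x(1-x)^{-3/2}$. Substituting these,
$$\kappa_0\le\bar\kappa_0(\rho)=\frac{4\sqrt{1-\rho^2}}{3-\rho^2},\qquad\kappa_1\le\bar\kappa_1(\rho)=\frac{2\rho^2}{1+\rho}+\frac{12}{(1+2\rho)^{3/2}(3-\rho^2)^2}.$$
The function $\bar\kappa_0$ is decreasing. The function $\bar\kappa_1$ is convex, since its first term is convex and its second is log-convex. Their values, rounded up, are:

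| $\rho$ | $0$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|---|
| $\bar\kappa_0$ | $4/3$ | $1.02$ | $0.80$ | $0$ |
| $\bar\kappa_1$ | $4/3$ | $1.23$ | $1.39$ | $1.58$ |

On each of the three intervals we obtain $\kappa_0\le\frac43$ and $\kappa_0+2\kappa_1\le4$. By (4),
$$\delta a^2\le\big(1-\tfrac{3a}2\big)\kappa_0+\tfrac a2(\kappa_0+2\kappa_1)\le\max\{\tfrac43,2a\}.$$
This is the first bound.

*Second bound.* We must show that $\delta a^2\le\frac12+Ca$. If $\rho^2\ge15/16$, the function above has $\kappa_0\le\frac12$ and $\kappa_1\le2$, which suffices. Otherwise let $q=\rho^2$, let $H_m$ be the orthonormal Hermite polynomials, and take
$$f=\sum_{m=1}^{60}\sqrt{m+1}\,\rho^mH_m(\zeta)H_{m+1}(y).$$
Then $\mathbb E_0\partial_yf=0$ and $D_f=\mathbb E_0f^2=\sum_{m=1}^{60}(m+1)q^m$. Hence
$$D_f-2\lambda\ge q^2-\frac{2q^{61}}{1-q}\ge q^2(1-32q^{59})\ge0,$$
so $\kappa_0\le\frac12$. Since $\mathbb E_\rho f^2\le Cq$ and $D_f\ge2\lambda\ge2q$, we also have $\kappa_1\le C$. Now apply (4). ∎

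### A.3 Proof of Lemma A.2

We first bound $F$ from above, and then construct a suitable $\Lambda$. Let $D=\mathrm{diag}(\mathbf a)$. We claim that if $q=\max_jQ_{jj}\le1/20$, then
$$F(\Lambda)\preceq C\,\mathbf a\mathbf a^\top+2(1+C\sqrt q)\,DQD+Ca^2\|Q\circ Q\|\,I.\tag{5}$$

Let $\mathbb E_0$ and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to independent $y\sim\mathcal N(0,1)$ and $\omega\sim\mathcal N(0,Q)$. Put $L_j=\phi_{V_{jj}}(y-\omega_j)/\phi_1(y)$ and $\bar L=\sum_ja_jL_j$. The true law of $(y,\omega)$ has density $\bar L$ with respect to this one. By (2), for every vector $t$,
$$t^\top Ft=\mathbb E_0[\Phi^2/\bar L],\qquad\Phi=\sum_jt_ja_j\,\partial_{\omega_j}L_j.$$
Mehler's formula states that $L_j=\sum_mQ_{jj}^{m/2}H_m(\omega_j/\sqrt{Q_{jj}})H_m(y)$. Differentiating it gives $\Phi=\sum_{m\ge0}\Phi_m$, where $\Phi_m$ lies in the Wiener chaos of order $2m+1$ and
$$\|\Phi_m\|_2^2=(m+1)\,t^\top DQ^{\circ m}Dt.$$
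Here $Q^{\circ0}$ is the all-ones matrix. Gaussian hypercontractivity [Jan97] gives $\|\Phi\|_4^2\le\sum_m3^{2m+1}\|\Phi_m\|_2^2$.

For $s=1,2$, a Gaussian integral gives
$$\mathbb E_0L_j^{-s}=(1-Q_{jj})^{(s+1)/2}\big(1-(s+1)^2Q_{jj}\big)^{-1/2}.$$
Thus $\|L_j^{-1}-1\|_2\le C\sqrt q$. By convexity, $1/\bar L\le\sum_ja_j/L_j$. Therefore
$$t^\top Ft\le\|\Phi\|_2^2+C\sqrt q\,\|\Phi\|_4^2\le\sum_{m\ge0}(m+1)(1+C9^m\sqrt q)\,t^\top DQ^{\circ m}Dt.$$
Schur's inequality says that $\|A\circ A'\|\le\max_jA_{jj}\,\|A'\|$ for $A\succeq0$. It gives $\|Q^{\circ m}\|\le q^{m-2}\|Q\circ Q\|$ for $m\ge2$. Summing over $m$ proves (5).

Write $\nu=\nu_S=\|\mathbf a\|^2/a^2$. At $\Lambda=I/19$, inequality (5) gives $F\preceq C\|\mathbf a\|^2I$, so $\bar\delta a^2\ge1/(C\nu)$. This proves the lemma when $\nu$ is bounded by a universal constant. We may thus assume that $\varepsilon=\nu^{-1/8}$ is small.

At $\delta\approx1/(2a^2)$, the first term of (5) is large. This reflects the fact that the mean regression vector is easy to learn. We therefore let $\Lambda$ be arbitrarily large in that direction, and account for everything that it generates through the second term.

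Let $u=\mathbf a/\|\mathbf a\|$, $\Pi=I-uu^\top$ and $\tilde D=D/a$. Define
$$w_m=(\Pi\tilde D)^mu,\qquad W=\sum_{m\ge0}(1-\varepsilon)^mw_mw_m^\top.$$
We have $\|w_m\|\le1$ and $\|u\|_\infty=\varepsilon^4$. By induction, $\|w_m\|_\infty\le(m+1)\varepsilon^4$. Hence
$$\|W\|\le1/\varepsilon,\qquad W_{jj}\le2\varepsilon^5,\qquad(1-\varepsilon)\,\Pi\tilde DW\tilde D\Pi=W-uu^\top.$$
Let $\Lambda_\perp=\varepsilon^2\Pi+W-uu^\top$, which acts on $u^\perp$, and let $\Lambda=\Lambda_\perp+b\,uu^\top$ with $b>0$. For every $b$,
$$Q=\Lambda(I+\Lambda)^{-1}\preceq\Lambda_\perp+uu^\top\preceq\bar Q:=\varepsilon^2I+W.$$
It follows that $q\le2\varepsilon^2$ and $\|Q\circ Q\|\le\|\bar Q\circ\bar Q\|\le4\varepsilon^4$.

Take $\delta=(1-C_1\varepsilon)/(2a^2)$ with a large universal constant $C_1$. By (5),
$$\delta F(\Lambda)\preceq E:=C\delta\,\mathbf a\mathbf a^\top+(1-\varepsilon)\tilde D\bar Q\tilde D+C\varepsilon^4I.$$
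The matrix $E$ does not depend on $b$, and
$$\Pi E\Pi\preceq W-uu^\top+\big((1-\varepsilon)\varepsilon^2+C\varepsilon^4\big)\Pi\preceq\Lambda_\perp-\tfrac12\varepsilon^3\Pi.$$
Taking a Schur complement shows that $E\prec\Lambda$ for large $b$. Hence $\bar\delta\ge\delta$. ∎

### A.4 Proof of Lemma A.3

We first bound the increments of $F$ from below. Let $\Lambda'\succeq\Lambda$ and use the coupling in (F3). The vector $\eta=\omega'-\omega$ is independent of $\omega$ and has covariance $\Delta=V-V'$. Put
$$\psi=-\cos\Big(\sqrt{2/V_{11}}\,(y-\omega_1)\Big),\qquad D_\psi=\mathrm{diag}\big(a_k\,\mathbb E\,\partial_y^2\psi(z_k,\omega)\big),\qquad R=D_\psi-\mathbb E[\psi gg^\top].$$
Integrating by parts, first in $z-\omega'$ and then in $\eta$, gives $\mathbb E[g'\psi\eta^\top]=D_\psi\Delta$. Also, $\mathbb E[\eta\mid y,\omega]=\Delta g$. Together these give $\mathbb E[(g'-g)\psi\eta^\top]=R\Delta$. Apply Cauchy–Schwarz to $t^\top(g'-g)$ and $\psi\,\eta^\top Rt$, and use $|\psi|\le1$. We obtain
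$$F(\Lambda')-F(\Lambda)\succeq R\,(V-V')\,R.\tag{6}$$
The cosine of a centered Gaussian has positive mean, and $z_1-\omega_1$ has variance $V_{11}$. Hence $D_\psi\succeq\frac{2a}{eV_{11}}e_1e_1^\top$.

Now suppose that $\delta F(\Lambda_*)\prec\Lambda_*$ for $\delta=5/a^2$. For small $\varepsilon>0$, the iteration $\Lambda\mapsto\delta F(\Lambda)+\varepsilon I$, started at $0$, increases and stays below $\Lambda_*$. Its limit $\Lambda(\varepsilon)$ is a fixed point and is monotone in $\varepsilon$. It is therefore differentiable at some $\varepsilon$, with derivative $\dot\Lambda\succeq I$. At that point, (6) gives
$$\dot\Lambda\succeq\delta\,RV\dot\Lambda VR.$$
Put $\tilde R=V^{1/2}RV^{1/2}$ and $N=V^{1/2}\dot\Lambda V^{1/2}\succ0$. The last inequality reads $N\succeq\delta\tilde RN\tilde R$. Testing it on an eigenvector for the largest eigenvalue $\mu$ of $\tilde R$ gives $\delta\mu^2\le1$.

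On the other hand, $\mathbb E[\psi gg^\top]\preceq F\preceq\Lambda/\delta\preceq V^{-1}/\delta$. Hence $\mu\ge2a/e-1/\delta>a/2$, and $\delta\mu^2>5/4$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 3.1

The samples with labels in $S$ form an MLR instance with proportions $a_k$ and sampling ratio $\delta P_S$. In the three lemmas below we work with this instance, in the normalization of Section A.1, and denote its sampling ratio by $\delta$.

**Lemma B.1 (Coarse phase).** *Suppose that (1) holds and $\delta>\bar\delta$. There is an index $k$ with $\delta a_k>1$ such that, for every $r>0$, a bounded number of products and $O(nd)$ time give w.h.p. a vector $\theta$ with $\|\theta-\beta_k\|\le r$.*

**Lemma B.2 (Refinement).** *Suppose that $\delta a_k>1$ and $r$ is small enough. Then w.h.p., for every $\theta$ with $\|\theta-\beta_k\|\le r$, steps 2 and 3 of Algorithm 1 find $\beta_k$ to within $d^{-3}$ and remove exactly its samples.*

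**Lemma B.3 (Barrier).** *In the random model, suppose that $\delta F(\Lambda_*)\prec\Lambda_*$. After $o(d)$ products, w.h.p. each of $O(1)$ output vectors has squared distance at least $((I+\Lambda_*)^{-1})_{kk}-o(1)$ from $\beta_k$, for every $k$.*

*Proof of Theorem 3.1.* (i) The sequence of sets visited by Algorithm 1 is deterministic. If the earlier rounds succeeded, the active samples are exactly those with labels in $S$. Lemmas B.1 and B.2 and a union bound show that all rounds succeed w.h.p. The final set $S$ is empty or satisfies $\delta_S\ge\delta>\delta_k^*$. In either case it does not contain $k$.

(ii) Choose $S\ni k$ with $\delta<\delta_S$. Given which labels lie in $S$, the other samples are independent of the instance on $S$ and can be simulated. Now apply Lemma B.3. ∎

Lemmas B.1 and B.3 both rest on an exact description of what a product reveals, which we give first.

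### B.1 The law of the products

Condition on $\Gamma=B^\top B$, which tends to $\Sigma$. In the random model, $B$ is uniform among the matrices with Gram matrix $\Gamma$. We may assume the same in the general model, because Algorithm 1 is equivariant under rotations of $\mathbb R^d$. The matrix $Z=XB$ has independent $\mathcal N(0,\Gamma)$ rows.

We maintain subspaces $U_t\subseteq\mathbb R^n$ and $W_t=\mathrm{span}(w_1,\dots,w_t)$ with $X^\top U_t\subseteq W_t$, starting from zero. There are two kinds of step.

* A *right step* chooses a unit vector $w_t\perp W_{t-1}$ and sets $u_t=0$.
* A *left step* chooses a unit vector $u_t\perp U_{t-1}$, and $w_t$ is the normalization of $\Pi^\perp_{W_{t-1}}X^\top u_t$.

In both cases $U_t=U_{t-1}+\mathrm{span}(u_t)$, and the transcript records $w_t$, $Xw_t$ and $\alpha_t=B^\top w_t$. Any product can be computed from the transcript after at most one more step. Put
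$$V_t=B^\top\Pi^\perp_{W_t}B=\Gamma-\sum_{j\le t}\alpha_j\alpha_j^\top,\qquad\Omega_t=X\Pi_{W_t}B=\sum_{j\le t}(Xw_j)\alpha_j^\top.$$

**Lemma B.4.** *For $t\le d-K$, the transcript can be generated jointly with $(Z,c)$ as follows. At step $t$, draw fresh independent variables $\chi_t^2\sim\chi^2_{d-K-t+1}$, $\xi_t\sim\mathcal N(0,I_n)$ and $\zeta_t\sim\mathcal N(0,I_K)$. In a left step, also draw $w_t$ uniformly from the unit sphere of $W_{t-1}^\perp$. Set*
$$s_t=\begin{cases}V_{t-1}^{-1}(Z-\Omega_{t-1})^\top u_t&\text{in a left step},\\ V_{t-1}^{-1/2}\zeta_t&\text{in a right step},\end{cases}\qquad h_t=\frac{s_t}{\chi_t},\qquad o_t=Zh_t+\xi_t.$$
*With $\gamma_t=(1+h_t^\top V_{t-1}h_t)^{-1/2}$, set*
$$\alpha_t=\gamma_tV_{t-1}h_t,\qquad Xw_t=\gamma_t\,\Pi^\perp_{U_t}(o_t-\Omega_{t-1}h_t)+(\chi_t/\gamma_t)\,u_t.\tag{7}$$
*Moreover, let $\Lambda_t=\sum_{j\le t}h_jh_j^\top$ and $N_t=\sum_{j\le t}\xi_jh_j^\top$. Then $V_t^{-1}=\Gamma^{-1}+\Lambda_t$, and in a left step*
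$$s_t=(Z\Gamma^{-1}-N_{t-1})^\top u_t.\tag{8}$$

*Proof.* Two facts hold by induction on $t$.

1. Given $(B,Z,c)$ and the transcript, the block of $X$ between $(W_t+\mathrm{span}\,B)^\perp$ and $U_t^\perp$ is standard Gaussian. Indeed, only adaptively chosen linear measurements orthogonal to this block have been made.
2. Given $(Z,c)$ and the transcript, the law of $(X,B)$ is invariant under $(X,B)\mapsto(XO^\top,OB)$, for every orthogonal $O$ that fixes $W_t$ pointwise. Indeed, such a map changes neither $Z$ nor the transcript.

Let $\tilde B=\Pi^\perp_{W_{t-1}}B$. In a left step, the first fact gives $\Pi^\perp_{W_{t-1}}X^\top u_t=\tilde Bs_t+\chi_t\hat w$, where $\hat w$ is a unit vector orthogonal to $W_{t-1}+\mathrm{span}\,B$. By the second fact, $w_t$ is uniform and independent of $(Z,c,Xw_t,\alpha_t)$ given the past.

In a right step, the second fact shows that $V_{t-1}^{-1/2}\tilde B^\top w_t$ is distributed as $K$ coordinates of a uniform unit vector in $\mathbb R^{d-t+1}$. So again $w_t$ is the normalization of $\tilde Bs_t+\chi_t\hat w$.

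In both cases $w_t=\gamma_t(\tilde Bh_t+\hat w)$. By the first fact we may write $\Pi^\perp_{U_t}X\hat w=\Pi^\perp_{U_t}\xi_t$. Also, $Xw_t\perp U_{t-1}$, and $u_t^\top Xw_t=\chi_t/\gamma_t$ in a left step. This proves (7).

The Sherman–Morrison formula gives $V_t^{-1}=V_{t-1}^{-1}+h_th_t^\top$ and $V_th_t=\gamma_t\alpha_t$. The columns of $Z-\Omega_t=X\Pi^\perp_{W_t}B$ are orthogonal to $U_t$. Hence (7) yields
$$(Z-\Omega_t)V_t^{-1}=\Pi^\perp_{U_t}\big[(Z-\Omega_{t-1})V_{t-1}^{-1}-\xi_th_t^\top\big].$$
By induction this equals $\Pi^\perp_{U_t}(Z\Gamma^{-1}-N_t)$, which proves (8). ∎

### B.2 Proof of Lemma B.1

*Step 1: the recursion diverges.* Fix $\delta'\in(\bar\delta,\delta)$. Let $\Lambda^0=0$ and $\Lambda^{t+1}=\delta'F(\Lambda^t)$. This sequence increases by (F3). Suppose that it is bounded, with limit $\Lambda=\delta'F(\Lambda)$. Then $\Lambda$ is singular, since otherwise $\bar\delta\ge\delta'$.

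So $x^\top g=0$ almost surely for some $x\ne0$. By (2) and integration in $y$, almost surely $\sum_kx_ka_k\phi_{V_{kk}}(\cdot-\omega_k)\equiv0$. Gaussian densities with distinct means are linearly independent. Hence $\omega_j=\omega_l$ with positive probability for some $j\ne l$, which means that $Q(e_j-e_l)=0$.

Since $Q=V\Lambda\Sigma$, the vector $x'=\Sigma(e_j-e_l)$ lies in the kernel of $\Lambda$, so $x'^\top g=0$ almost surely. But (F2) gives $\mathbb E[gy]=\mathbf a$. Thus $\mathbf a^\top x'=0$, contradicting (1).

Therefore $\Lambda^t_{kk}\to\infty$ for some $k$. By (F1),
$$\Lambda^{t+1}_{kk}\le\delta'a_k/V^t_{kk}\le\delta'a_k\big((\Sigma^{-1})_{kk}+\Lambda^t_{kk}\big).$$
It follows that $V^t_{kk}\to0$ and $\delta'a_k\ge1$. By monotonicity, $V_{kk}\to0$ also along the recursion with $\delta$ in place of $\delta'$.

*Step 2: a family of algorithms.* Consider one sample $z\sim\mathcal N(0,\Sigma)$, $y=z_c$, and independent standard normal variables $\bar\xi_t$. Given Lipschitz functions $f_t=f_t(y,\bar o_1,\dots,\bar o_{t-1})$, define recursively
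$$\sigma_{t}=\Sigma^{-1}z-\sum_{j\le t}\bar\xi_j\bar h_j,\qquad\bar h_t=\sqrt\delta\;\mathbb E[f_t\sigma_{t-1}],\qquad\bar o_t=\bar h_t^\top z+\bar\xi_t.$$
Assume that the $f_t$ are orthonormal in $L^2$. We claim that an algorithm that does not see the $\alpha_t$ can perform left steps with $h_t\to\bar h_t$ in probability, and can compute each $o_t$ up to an error $o_P(\sqrt n)$.

Suppose that this holds before step $t$. Apply $f_t$ to the rows of $y$ and the computed $o_1,\dots,o_{t-1}$. Project the result off $U_{t-1}$ and normalize it to get $u_t$. The rows of $(Z,c,\xi_1,\dots,\xi_t)$ are i.i.d., so the law of large numbers gives
$$\sqrt n\,u_t=f_t(y,o_1,\dots,o_{t-1})+o_P(\sqrt n).$$
By (8) and the same law, $h_t\to\bar h_t$. Hence $\gamma_j$ and $\alpha_j$ converge to known constants for $j\le t$, and $\Omega_{t-1}$ is known up to $o_P(\sqrt n)$. Equation (7) then determines $\Pi^\perp_{U_t}o_t$ to the same accuracy. The remaining part is known as well, because $u_j^\top o_t/\sqrt n\to\mathbb E[f_j\bar o_t]$ for $j\le t$. This proves the claim.

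Let $\bar\alpha_j$ be the limit of $\alpha_j$, and let $\bar\Lambda_t=\sum_{j\le t}\bar h_j\bar h_j^\top$. The estimate $\theta=\sum_{j\le t}(\bar\alpha_j)_kw_j$ satisfies
$$\|\theta-\beta_k\|^2\to\big((\Sigma^{-1}+\bar\Lambda_t)^{-1}\big)_{kk}.$$

*Step 3: following the recursion.* After $t$ steps, let $g=\mathbb E[\sigma_t\mid y,\bar o_1,\dots,\bar o_t]$. As in (F3), $\mathbb E[gg^\top]=F(\bar\Lambda_t)$. Approximate the coordinates of $g$ in $L^2$ by compactly supported Lipschitz functions. Orthonormalize these against $f_1,\dots,f_t$, discarding dependent ones, to obtain $f_{t+1},\dots,f_{t'}$.

For every $j\le t'$, the centered vector $\sigma_{j-1}-\sigma_t$ is independent of $f_j$. Hence $\bar h_j=\sqrt\delta\,\mathbb E[f_jg]$. By Parseval's identity, $\bar\Lambda_{t'}$ is as close as we wish to $\delta F(\bar\Lambda_t)$. Since $F$ is continuous, any finite number of iterations of the recursion can be followed to any accuracy. Step 1 completes the proof. ∎

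### B.3 Proof of Lemma B.2

Let $I_k=\{i:c_i=k\}$ and $m=|I_k|$. W.h.p., $m/d$ is bounded below by a constant greater than $1$, and $\|X\|\le C\sqrt m$.

For a fixed unit vector $v$, the volume of the $\ell_1$ ball gives $\mathbb P[\|X_{I_k}v\|_1\le2Ctm]\le(4eCt)^m$. The unit sphere has a $t$-net with at most $(3/t)^d$ points. For a small constant $t$, a union bound gives the Kashin-type inequality
$$\|X_{I_k}v\|_1\ge c_0n\|v\|\quad\text{for all }v,$$
w.h.p., with a constant $c_0>0$.

Let $I=\{i:|y_i-x_i^\top\theta|\le\sqrt r\}$. Every $i\in I\triangle I_k$ either satisfies $|x_i^\top(\theta-\beta_k)|>\sqrt r$, or has $c_i\ne k$ and $|x_i^\top(\beta_{c_i}-\beta_k)|\le2\sqrt r$. There are at most $r\|X\|^2$ indices of the first kind, and w.h.p. at most $C\sqrt r\,n$ of the second. Hence the function $\ell(\beta)=\|y_I-X_I\beta\|_1$ satisfies
$$\ell(\beta_k+v)-\ell(\beta_k)\ge\|X_{I_k}v\|_1-\|X_{I\triangle I_k}v\|_1\ge(c_0-Cr^{1/4})\,n\|v\|.$$
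Its subgradients have norm at most $Cn$. For small $r$, convexity therefore gives a constant $\mu\in(0,\frac12)$ such that every subgradient $\nabla$ at $\beta$ satisfies $\nabla^\top(\beta-\beta_k)\ge\mu\|\nabla\|\|\beta-\beta_k\|$.

Following [Gof77], put $\theta_0=\theta$ and $r_j=r(1-\mu^2)^{j/2}$, and iterate
$$\theta_{j+1}=\theta_j-\mu r_j\frac{\nabla_j}{\|\nabla_j\|},\qquad\nabla_j=X_I^\top\mathrm{sign}(X_I\theta_j-y_I).$$
If $\nabla_j=0$, then $\theta_j=\beta_k$ and we stop. If $x=\|\theta_j-\beta_k\|\le r_j$, then
$$\|\theta_{j+1}-\beta_k\|^2\le x^2-2\mu^2r_jx+\mu^2r_j^2\le r_{j+1}^2.$$
So the error is at most $d^{-3}$ after $O(\log d)$ steps.

Finally, w.h.p. $\|x_i\|\le2\sqrt d$ for all $i$, and $|x_i^\top(\beta_{c_i}-\beta_k)|>2d^{-2}$ for all $i\notin I_k$. Step 3 of the algorithm therefore removes exactly $I_k$. ∎

### B.4 Proof of Lemma B.3

Let $N_*\in\mathbb R^{n\times K}$ have independent $\mathcal N(0,\Lambda_*)$ rows and be independent of $(Z,c)$. Put
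$$Y=Z\Lambda_*+N_*,\qquad V_*=(\Gamma^{-1}+\Lambda_*)^{-1},\qquad\hat Z=\mathbb E[Z\mid y,Y].$$
The idea is to simulate the algorithm from $(y,Y)$ and a few exact linear measurements of $Z$. The next lemma, proved in Section B.5, says that these measurements are of little help.

**Lemma B.5.** *Let $U$ be the span of $T=o(n)$ vectors $u_t$. Suppose that each $u_t$ is a function of $(y,Y)$, independent randomness, and the values $Z^\top u_j$ for $j<t$. Then $\|\Pi_U(Z-\hat Z)\|_F^2=o_P(n)$.*

Give the algorithm the whole transcript, including the $\alpha_t$, and treat its outputs as further right steps. After $T=o(d)$ steps, the outputs lie in $W_T$. Their squared distance from $\beta_k$ is thus at least $(V_T)_{kk}$, and it suffices to show that $\Lambda_T\preceq\Lambda_*$ w.h.p.

Let $\tau$ be the first $t$ with $\Lambda_t\not\preceq\Lambda_*$, or $T$ if there is none. For $t<\tau$, put $\Delta=\Lambda_*-\Lambda_{t-1}\succeq h_th_t^\top$, with pseudoinverse $\Delta^+$. Generate the noise in Lemma B.4 as
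$$\xi_t=(N_*-N_{t-1})\Delta^+h_t+(1-h_t^\top\Delta^+h_t)^{1/2}\xi_t',$$
where $\xi_t'\sim\mathcal N(0,I_n)$ is fresh.

Suppose that, given $(Z,c)$ and the past, the rows of $N_*-N_{t-1}$ are independent $\mathcal N(0,\Delta)$. Computing covariances shows that $\xi_t$ is standard Gaussian, and that $N_*-N_t$ is independent of $\xi_t$ with row covariance $\Lambda_*-\Lambda_t$. By induction, the process has the correct law up to the computation of $h_\tau$. Moreover,
$$o_t=\Big(Y-\sum_{j<t}o_jh_j^\top\Big)\Delta^+h_t+(1-h_t^\top\Delta^+h_t)^{1/2}\xi_t'.$$
So the process uses $Z$ only through $y$, $Y$ and the values $Z^\top u_t$, and Lemma B.5 applies to $U_\tau$.

Let $\mathcal G=\hat ZV_*^{-1}-Y$. Its rows are independent copies of $g$ with parameters $(\Lambda_*,\Gamma)$, so $\mathcal G^\top\mathcal G/d\to\delta F(\Lambda_*)$. In a left step, (8) gives
$$s_t=\mathcal G^\top u_t+V_*^{-1}(Z-\hat Z)^\top u_t+(N_*-N_{t-1})^\top u_t.$$
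Sum the squared norms over $t\le\tau$. The second terms contribute $o_P(d)$ by Lemma B.5. The third terms contribute at most $T\,\mathrm{tr}\,\Lambda_*$ in expectation. The right steps contribute at most $T\,\mathrm{tr}\,V_*^{-1}$ in expectation.

The nonzero $u_t$ are orthonormal, and $\min_t\chi_t^2/d\to1$ in probability. We conclude that
$$\Lambda_\tau\preceq\delta F(\Lambda_*)+o_P(1)\,I.$$
Hence $\Lambda_\tau\prec\Lambda_*$ w.h.p., which forces $\tau=T$ and proves the lemma. ∎

### B.5 Proof of Lemma B.5

The measurements are exact real numbers, so we must show that they do not encode many labels. The case $K=1$ is trivial, so let $K\ge2$.

Condition on $(y,Y)$ and the independent randomness. The labels remain independent. View $\Theta=Z-y\mathbf 1^\top$ as a vector in $\mathbb R^{nK}$. Given $c$, it is Gaussian with some mean $\mu_c$ and covariance $\Sigma_c$, and it is supported on the coordinates $J_c=\{(i,k):k\ne c_i\}$. The blocks of $\Sigma_c$ on $J_c$ are Schur complements of $V_*$. Its eigenvalues there lie in $[1/C_0,C_0]$ for a constant $C_0\ge1$. Enlarging $C_0$, we also have $\|\Theta\|^2\le C_0n$ w.h.p.

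The procedure makes $m=KT=o(n)$ scalar measurements $b=A\Theta$. Each row of $A=A(b)$ depends only on the earlier entries of $b$, and we may take the rows to be orthonormal or zero. We must show that $\|A(\Theta-\mathbb E\mu_c)\|^2=o_P(n)$.

*Step 1: the Gaussian part.* Given $c$, write $\Theta-\mu_c=\Sigma_c^{1/2}\xi$ with $\xi$ standard Gaussian. The projection of $\xi$ onto the span of $m$ adaptively chosen measurement vectors has expected squared norm at most $m$. Hence $\mathbb E\|A(\Theta-\mu_c)\|^2\le C_0m=o(n)$.

It remains to show that, for each $\eta>0$, the following event has vanishing probability:
$$\mathcal E=\{(c,b):\|A(b)(\mu_c-\mathbb E\mu_c)\|>\eta\sqrt n\}.$$

*Step 2: fixed measurements.* The $n$ rows of $\mu_c-\mathbb E\mu_c$ are independent and centered. Row $i$ has norm at most $r_i=C(|y_i|+\|Y_i\|)$. For a large constant $L$, w.h.p. $\sum_ir_i^2\mathbf 1\{r_i>L\}\le\eta^2n/4$. To the other rows, apply Hoeffding's inequality and a $\frac12$-net of the unit sphere in $\mathbb R^m$. For every fixed $b$ and large $n$, this gives
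$$\mathbb P[(c,b)\in\mathcal E]\le5^me^{-\eta^2n/(32L^2)}\le e^{-c_1n},\tag{9}$$
where only $c$ is random and $c_1>0$ is a constant.

*Step 3: removing the adaptivity.* Fix a small $\vartheta>0$ and suppose that $\|\Theta\|^2\le C_0n$. The polytope
$$\Big\{x\in[0,1/\vartheta]^{J_c}:\ A(x\circ\Theta)=b,\ \textstyle\sum_jx_j=|J_c|\Big\}$$
contains the all-ones vector. A vertex of it has at most $m+1$ coordinates strictly between the bounds, so its support has size at most $\vartheta nK+m+1$. Add at most $m$ further indices to this support. We obtain a set $J\subseteq J_c$ with $|J|\le2\vartheta nK$ and the following two properties:

1. The column submatrices $A_J$ and $A_{J_c}$ have the same range.
2. We have $b=A_J\Theta'$ for some $\Theta'$ with $\|\Theta'\|^2\le C_0n/\vartheta^2$.

Let $\mathcal T_{c,J}$ be the set of all $b$ with these properties. Let $\mathbb P_c$ be the law of $b$ given $c$. Let $\mathbb Q_J$ be the law of $b$ when the same procedure is run on a $\mathcal N(0,\vartheta^{-3}I)$ vector supported on $J$. Note that $\mathbb Q_J$ does not depend on $c$.

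On $\mathcal T_{c,J}$, the rows of $A_J$ and $A_{J_c}$ have the same linear dependencies. So under both laws the same answers are forced by earlier ones, and they take the same values. Let $A'$ and $b'$ consist of the remaining rows and answers. By the chain rule, the likelihood ratio is the ratio of the two Gaussian densities of $A'\Theta$ at $b'$, with $A'$ held fixed.

Under $\mathbb P_c$, the covariance is at least $C_0^{-1}A_J'A_J'^\top$. Under $\mathbb Q_J$ it equals $\vartheta^{-3}A_J'A_J'^\top$, and the exponent is at least $-C_0\vartheta n/2$ by the second property. Hence on $\mathcal T_{c,J}$,
$$\frac{d\mathbb P_c}{d\mathbb Q_J}\le(C_0/\vartheta^3)^{m/2}\,e^{C_0\vartheta n/2}.$$

There are at most $\exp(2\vartheta nK\log(e/(2\vartheta)))$ sets $J$. For small $\vartheta$ and large $n$, this number times the last bound is at most $e^{c_1n/2}$. Summing over $J$, averaging over $c$ and using (9), we obtain
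$$\mathbb P\big[\mathcal E,\ \|\Theta\|^2\le C_0n\big]\le e^{c_1n/2}\,e^{-c_1n}\to0.\qquad∎$$

## Appendix C: Guarantee with an Unknown $K$

**Proposition C.1.** *There is a single algorithm, given only $(X,y)$ and using polynomially many real arithmetic operations, that w.h.p. outputs $\beta_k$ exactly whenever $p$ is generic and $\delta>\delta_k^*$. Almost surely, all its outputs are true components.*

*Proof.* Every inner product and norm used in the coarse phase converges to a constant after scaling, and may be replaced by that constant. The phase then becomes a finite program. Its operations are $v\mapsto Xv$, $u\mapsto X^\top u/d$, linear combinations, and rowwise applications of compactly supported Lipschitz functions.

Since $\|X\|=O(\sqrt d)$ w.h.p., a small change in the constants and in the functions, measured in the supremum norm, changes the output only slightly. We may therefore take the constants to be rational and the functions to be piecewise linear with rational data. The parameters $r$ and $\mu$ may be taken rational as well. So there is one enumerable list of programs such that, for every $S$ with $\delta>\delta_S$, some program in the list carries out a round of Algorithm 1 on the samples of $S$ w.h.p.

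Run the first $\lceil\log d\rceil$ programs on the active samples, each for at most $nd^2$ operations. Suppose that one of them returns a set $I$ of more than $d$ samples for which $X_I\beta=y_I$ has a solution. Then output $\beta$, deactivate all samples that it fits exactly, and start again. Otherwise stop.

For $d+1$ samples whose labels are not all equal, $\det(X_I\;y_I)$ is a polynomial in $X_I$. It is nonzero, as one sees by giving the same generic covariate to two samples with different labels. So almost surely every output is a true component, and exactly its samples are deactivated.

By a union bound over the sets $S$, w.h.p. the algorithm can stop only when $S$ is empty or $\delta_S\ge\delta$. Such a set does not contain $k$. ∎
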